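\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\hl}{\hat\lambda}
\DeclareMathOperator{\sig}{sig}

\title{Nearly tight sample complexity of short-step log barrier policy gradient under a reach-avoid constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
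\maketitle

\begin{abstract}
We study how many trajectories the log barrier policy gradient method needs to learn an $\eps$-optimal policy while every queried policy satisfies a reach-avoid constraint. Ni and Kamgarpour proved that $\tO(\eps^{-6})$ suffice. We construct a fixed four-state system with a softmax policy on which $\tilde\Omega(\eps^{-4})$ are necessary. The bound holds for every constant batch size and barrier weight, provided the confidence level covers the whole run. It allows exact gradients and any bounded stepsize rule that moves only from certified policies and changes the safety margin by at most half. For exact gradients, a second example extends it to adaptive batch sizes and barrier weights. We then show that the exponent is attained. Under smoothness, a constraint qualification and gradient dominance, the unmodified algorithm with a smaller batch is safe and $\eps$-optimal, up to the approximation error of the policy class, after $\tO(\eps^{-4})$ trajectories. Without gradient dominance, and with constant parameters, the tight exponent for reaching an approximate KKT point that nearly preserves the initial reward is five. The lower bounds concern barrier methods, not all safe algorithms.
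\end{abstract}

\section{Introduction}
A controller that learns on a physical system, such as a vehicle or a delivery robot, has to respect its specification during training. A common specification is that the system reaches a goal set without leaving a safe set, with a prescribed probability. Since each trajectory is an experiment on the system, it matters how many trajectories such safe learning takes.

Ni and Kamgarpour \cite{NK} give a model-free guarantee for this problem. They augment the state as in \cite{Schmid} and apply the log barrier gradient method of Usmanova et al.\ \cite{Usmanova}, whose stepsize builds on \cite{HY}. Their analysis uses $\tO(\eps^{-2})$ iterations with $\tO(\eps^{-4})$ trajectories each. The same total, $\tO(\eps^{-6})$, appears for discounted problems \cite{NKsafe} and as the leading term of a recent extension to human feedback \cite{Chen}. To our knowledge, it is the best published guarantee for safe exploration under these assumptions. If intermediate policies may violate the constraint, the rates $\tO(\eps^{-4})$ \cite{Bai} and $\tO(\eps^{-2})$ \cite{MA} are available.

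The large batch has a simple origin. Near the boundary, an error $w$ in the estimated constraint value causes an error of order $w/\eps$ in the barrier gradient, and the existing proofs need the latter to be $\cO(\eps)$. For nonconvex problems this gives $\tO(\eps^{-7})$ samples for an approximate Karush--Kuhn--Tucker (KKT) point \cite{Usmanova}. Usmanova and Levy \cite{UL} cite this batch size as the reason to replace the barrier by a primal-dual scheme. For one constraint, and under different regularity conditions, they obtain $\tO(\eps^{-6})$. Oracle lower bounds are known for unconstrained policy gradient \cite{Paczolay}, but we are not aware of one that measures the cost of estimating the barrier.

In this paper, we determine how much of this cost is real. We make three contributions.
\begin{enumerate}
\item We define short-step barrier methods, a class that contains the algorithm of \cite{NK}. On a fixed four-state system, every such method with constant parameters and a confidence level valid for the whole run needs $\Omega(\eps^{-4}/\ln\frac1\eps)$ trajectories. On a rescaled version, it needs $\Omega(\eps^{-5}/\ln\frac1\eps)$ to reach an $\eps$-KKT point that loses at most $\eps$ of the initial reward (see Theorem \ref{thm:lower}).
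\item For methods with exact gradients, we show that adapting the barrier weight and the batch size does not improve the exponent four (see Theorem \ref{thm:schedule}).
\item We prove that the algorithm of \cite{NK} attains both exponents with batches of size $\tO(\eps^{-2})$, under assumptions implied by theirs (see Theorem \ref{thm:upper}). At this batch size the error of the barrier gradient is of constant order, so we measure progress by a different function.
\end{enumerate}
Section \ref{sec:problem} states the problem and the class of methods. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} presents the matching convergence result and its main idea, with the full proof in the appendix. Section \ref{sec:conclusion} lists open questions.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf 1\{\cdot\}$ for an indicator, and $\sig(x):=1/(1+e^{-x})$. The symbols $\tO$ and $\tilde\Omega$ suppress powers of $\ln\frac1\eps$.

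\section{Problem formulation}\label{sec:problem}
We use the setting of \cite{NK}. A Markov decision process has horizon $H\ge1$, a fixed initial state, and stage and terminal rewards in $[0,1]$. A trajectory is \emph{successful} if it reaches a goal set $\mathcal G$ by time $H$ without first leaving a safe set $\mathcal K$. The augmented state $\tilde s_t$ also records whether the trajectory has already succeeded or failed. A policy $\{\pi_t^{\theta_t}(a|\tilde s)\}_{t<H}$ has a finite-dimensional parameter $\theta=(\theta_0,\dots,\theta_{H-1})$. Given a threshold $\delta\in[0,1)$, let
\[
f(\theta):=\E^\theta[\text{total reward}],\qquad g(\theta):=\PP^\theta(\text{success})-\delta .
\]
We call $g(\theta)$ the \emph{margin}, and we call $\theta$ \emph{feasible} if $g(\theta)\ge0$. The task is to maximize $f$ from sampled trajectories while querying only feasible policies. For a weight $\eta>0$, the log barrier is $B:=f+\eta\ln g$.

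Unless stated otherwise, $f^*$ is the optimal reward over all policies that satisfy the constraint. A feasible $\theta$ is \emph{$\eps$-optimal} if $f^*-f(\theta)\le\eps$. It is \emph{$\eps$-stationary} if, for some $\lambda\ge0$,
\[
\|\nabla f(\theta)+\lambda\nabla g(\theta)\|\le\eps,\qquad \lambda g(\theta)\le\eps,\qquad f(\theta)\ge f(\theta(0))-\eps,
\]
where $\theta(0)$ is the initial parameter. The last condition excludes KKT points that are reached by giving up reward.

\begin{assumption}\label{as:reg}
There are positive constants $M_g,M_h,p,\ell,\nu$ such that:
\begin{enumerate}
\item At every feasible $\theta$, $\|\nabla\log\pi_t^{\theta_t}(a|\tilde s)\|\le M_g$ and $\|\nabla^2\log\pi_t^{\theta_t}(a|\tilde s)\|\le M_h$ for all $t,\tilde s,a$.
\item If $0<g(\theta)\le p$, then $\|\nabla g(\theta)\|\ge\ell$.
\item The initial margin satisfies $g(\theta(0))\ge\nu$.
\end{enumerate}
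\end{assumption}
Points 1 and 2 are Assumptions 4.2 and 4.4 of \cite{NK}, and Point 3 is the safe initialization used there. As in that work, we take $f$ and $g$ to be twice differentiable, with differentiation under the expectation permitted.

\begin{assumption}[Gradient dominance]\label{as:gd}
There are $\kappa\ge1$, $b\ge0$ and $R\in(0,\infty]$ such that, for all $\eta>0$ and all $\theta$ with $g(\theta)>0$ and $f^*-f(\theta)\le R$,
\[
f^*-f(\theta)\le\kappa\bigl(\|\nabla B(\theta)\|+\eta\bigr)+b\bigl(1+\eta/g(\theta)\bigr).
\]
\end{assumption}
Suppose that the nonzero eigenvalues of the Fisher matrices are at least $\mu_F$ on the feasible set, and that the transfer error is $\eps_{bias}$. Then \cite[Lemma A.2]{NK} gives Assumption \ref{as:gd} with $\kappa=\max\{1,\sqrt HM_g/\mu_F\}$, $b=H\sqrt{\eps_{bias}}$ and $R=\infty$. These two conditions enter the analysis of \cite{NK} only through that lemma.

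\subsection{Short-step barrier methods}
We first recall the algorithm of \cite{NK}. Set
\[
L_c:=\sqrt HM_g,\qquad L:=(H+1)L_c,\qquad M_c:=M_h+HM_g^2,\qquad M_r:=HM_c .
\]
Draw $n$ trajectories under $\theta$. For trajectory $j$, let $c^j$ be the success indicator, $Q_t^j$ the reward collected from time $t$ on, and $S_t^j:=\nabla_\theta\log\pi_t^{\theta_t}(a_t^j|\tilde s_t^j)$. The estimates are
\[
\hat g:=\frac1n\sum_jc^j-\delta,\qquad \hat\nabla f:=\frac1n\sum_{j,t}S_t^jQ_t^j,\qquad \hat\nabla g:=\frac1n\sum_{j,t}S_t^jc^j .
\]
They define a multiplier and an estimate of $\nabla B$,
\begin{equation}\label{eq:d}
\hl:=\eta/\hat g,\qquad d:=\hat\nabla f+\hl\,\hat\nabla g .
\end{equation}
For $\beta\in(0,1)$, the confidence radii are
\[
w:=\sqrt{\frac{\ln(2/\beta)}{2n}},\qquad w_1:=L_c\sqrt{\frac{8\ln(e^{1/4}/\beta)}{n}}\le4Lw .
\]
With $\ua:=\hat g-w$ and $\ob:=|\langle\hat\nabla g,d\rangle|/\|d\|+w_1$, the stepsize is
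\begin{equation}\label{eq:gamma}
\gamma:=\min\Bigl\{\frac1{\hat M},\ \frac{\ua}{(\sqrt{M_c\ua}+2\ob)\|d\|}\Bigr\},\qquad
\hat M:=M_r+\frac{10M_c\eta}{\ua}+\frac{8\eta\ob^2}{\ua^2}.
\end{equation}
This formula requires $\ua>0$. Otherwise we leave the iterate in place; our results also hold if the run ends there.

\begin{algorithm}[h]
\caption{Log barrier policy gradient \cite{NK}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $n$, $I$, $\beta$, $\eta$ and $\theta(0)$.
\For{$i=0,\dots,I-1$}
\State Draw $n$ trajectories under $\theta(i)$ and form $d$ by \eqref{eq:d}.
\State If $\|d\|\le\eta/2$, return $\theta(i)$. Otherwise set $\theta(i+1):=\theta(i)+\gamma d$ with $\gamma$ from \eqref{eq:gamma}.
\EndFor
\State Return $\theta(I)$.
\end{algorithmic}
\end{algorithm}

We call the estimates at $\theta$ \emph{accurate} if
\[
|\hat g-g(\theta)|\le w,\qquad\|\hat\nabla g-\nabla g(\theta)\|\le w_1,\qquad\|\hat\nabla f-\nabla f(\theta)\|\le4Lw .
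\]

\begin{proposition}\label{prop:basic}
Under Point 1 of Assumption \ref{as:reg}, the following hold at every feasible $\theta$.
\begin{enumerate}
\item $\|\nabla^2f\|\le M_r$ and $\|\nabla^2g\|\le M_c$. Both gradients and their estimates have norm at most $L$.
\item The estimates are accurate with probability at least $1-3\beta$.
\item If they are accurate and Algorithm \ref{alg} moves to $\theta'$, then $|g-g(\theta)|\le g(\theta)/2$ on the segment $[\theta,\theta']$.
\end{enumerate}
\end{proposition}
These facts are essentially those of \cite[Proposition 4.3]{NK} and \cite{Usmanova}. Appendix \ref{app:basic} proves them in the form we need. The lower bounds use only the following features of the algorithm.

\begin{definition}\label{def:short}
A \emph{short-step barrier method} with parameters $(n,I,\beta,\eta)$ runs for at most $I$ iterations. In each, it computes $\hat g$ from $n$ fresh trajectories of the current policy $\theta$ and updates $\theta'=\theta+\gamma d$, with $d$ as in \eqref{eq:d}, subject to three rules.
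\begin{enumerate}
\item The gradient estimates are arbitrary, provided that at a feasible $\theta$ the estimates are accurate with probability at least $1-3\beta$, given the past.
\item The method stays at $\theta$ unless $\hat g>w$, that is, unless the batch certifies feasibility.
\item $0\le\gamma\le2/M_r$, and $|g(\theta')-g(\theta)|\le g(\theta)/2$ whenever $\theta$ is feasible and the estimates are accurate.
\end{enumerate}
\end{definition}
Algorithm \ref{alg} is such a method by Proposition \ref{prop:basic}. The definition also permits exact gradients, and the stepsize may depend on all data so far and on the true model.

We write $\cE$ for the event that all estimates formed at feasible iterates are accurate. Then $\PP(\cE)\ge1-3I\beta$, and on $\cE$ every iterate has a positive margin.

\section{Lower bounds}\label{sec:lower}
The following system has one decision that trades safety for reward and one that only affects the reward.

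\begin{example}\label{ex:one}
There are four states $s^0,\dots,s^3$, the actions are $0$ and $1$, and $H=2$. The goal set is $\{s^2\}$, only $s^3$ is unsafe, and $\delta=1/4$. At the initial state $s^0$, action $a_0$ earns $\rho a_0$ and leads to $s^1$. At $s^1$, action $0$ earns nothing and leads to $s^2$, whereas action $1$ earns $1$ and leads to $s^3$. There is no terminal reward. The softmax policy plays action $1$ with probability $v:=\sig(\phi\theta_0)$ at time $0$ and $u:=\sig(\theta_1)$ at time $1$. Here $\rho,\phi\in(0,1]$, and $\theta(0)=(0,0)$. Thus
\[
f=\rho v+u,\qquad g=\tfrac34-u,\qquad f^*-f=\rho(1-v)+g .
\]
\end{example}
Assumption \ref{as:reg} holds with $M_g=1$, $M_h=p=\nu=1/4$ and $\ell=3/16$. In particular $M_r=9/2$, so $\gamma\le1$.

For the fixed choice $\rho=3/4$, $\phi=1$, Assumption \ref{as:gd} holds with $b=0$, $\kappa=17$ and $R=11/16$, which exceeds the initial gap $5/8$. Indeed, $f^*-f\le R$ forces $u\ge1/16$ and $v\ge1/12$. Writing $\partial_t$ for $\partial/\partial\theta_t$, we have $\partial_0B=\rho v(1-v)$ and $\partial_1B=u(1-u)(1-\eta/g)$. Hence
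\[
f^*-f=\rho(1-v)+(1-\eta/g)g+\eta\le12|\partial_0B|+12|\partial_1B|+\eta .
\]

\begin{theorem}\label{thm:lower}
There are absolute constants $\eps_0,C>0$ such that the following holds for every $\eps\in(0,\eps_0]$, every $N$, and every short-step barrier method run on Example \ref{ex:one}.
\begin{enumerate}
\item Let $\phi=1$ and $\rho\in[10\eps,1]$. The probability that the first $N$ trajectories produce an $\eps$-optimal iterate is at most
\[
4I\beta+CN\eps^3\min\{\eps,n^{-1/2}\}\ln\tfrac1\eps .
\]
\item Let $\phi=8\eps$ and $\rho=3/4$. The probability that they produce an $\eps$-stationary iterate is at most $4I\beta+CN\eps^5\ln\frac1\eps$.
\end{enumerate}
\end{theorem}
The product $I\beta$ is the failure probability in the guarantee of \cite[Theorem 4.6]{NK}. If $I\beta\le1/16$, success with probability $1/2$ requires $N=\tilde\Omega(\eps^{-4})$ in Point 1 and $N=\tilde\Omega(\eps^{-5})$ in Point 2. With batches of order $\eps^{-4}$, as in \cite{NK}, Point 1 requires $N=\tilde\Omega(\eps^{-5})$. A sharper analysis of that batch size therefore cannot reach the exponent four.

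The mechanism is as follows. The iterates have to travel along the boundary, at a margin of order $\eps$, where the slope is also of order $\eps$. A long step is allowed only if $d$ is almost tangent to the boundary, and this requires the binomial estimate $\hat g$ to fall very close to $\eta$. The small slope of a saturating softmax is a familiar cause of slow convergence \cite{Mei}. The next lemma quantifies the further loss due to sampling.

\begin{lemma}\label{lem:binomial}
Let $\delta=1/4$, and draw $n$ trajectories at a policy with margin $g\in[0,1/4]$.
\begin{enumerate}
\item If $g\le1/100$ and $w\ge50g$, then $\PP(\hat g>w)\le\beta/2$.
\item Let $K\ge1$, $\eps\le1/2$, $n\ge(K\eps)^{-2}$, $\eta>0$ and $\lambda\ge1/2$, and put
\[
Z:=\min\Bigl\{1,\frac{\eps}{|\lambda-\eta/\hat g|}\Bigr\}\,\mathbf 1\{0<\hat g\le K\eps\}.
\]
Then $\E Z\le C_K\,\eps^2\sqrt n\,\ln\frac1\eps$, where $C_K$ depends only on $K$.
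\end{enumerate}
\end{lemma}
\begin{proof}
The variable $\hat g+1/4$ is the mean of $n$ Bernoulli variables with parameter $\mu=g+1/4$. For $\mu<1/2$, \cite[Theorem 1]{Hoeffding} bounds the probability that it exceeds $\mu+x$ by $\exp(-nx^2\frac1{1-2\mu}\ln\frac{1-\mu}\mu)$. For $\mu\in[0.25,0.26]$, the coefficient of $nx^2$ is at least $2.09$. Taking $x=w-g\ge0.98w$ gives the bound $e^{-2nw^2}=\beta/2$.

For Point 2, we have $Z\le\varphi(\hat g)$, where
\[
\varphi(x):=\min\{1,\,2K\eps^2/|x-\eta/\lambda|\}\,\mathbf 1\{0<x\le K\eps\}.
\]
This function is unimodal, is at most $1$, and has integral $\cO(K\eps^2\ln\frac1\eps)$. Its sum over a lattice of spacing $1/n$ is therefore $\cO(1+Kn\eps^2\ln\frac1\eps)$. By Stirling's formula, every atom of $\hat g$ has probability $\cO(n^{-1/2})$. The claim follows from $1\le K^2\eps^2n$.
\end{proof}

Let $\cE'$ be the event that $\cE$ holds and that every move from an iterate with $g\le1/100$ has $w<50g$. Point 1 of the lemma gives $\PP(\cE')\ge1-4I\beta$.

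We write $d=(d_0,d_1)$. On $\cE$, a move from $u\in[1/2,3/4)$ changes $u$ by at most $g/2$ and keeps it in $[3/8,3/4]$, where $u(1-u)\ge3/16$. Such a move therefore satisfies
\begin{equation}\label{eq:short}
\gamma|d_1|\le3g .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All implied constants are absolute, $\eps$ is sufficiently small, and pathwise statements are made on $\cE'$.

\textbf{Step 1: the parameters.} In both points, a target policy has $g\le2\eps$. This is immediate for an $\eps$-optimal policy. For an $\eps$-stationary policy, $f\ge7/8-\eps$ gives $u\ge1/10$. Then $u(1-u)|1-\lambda|\le\eps$ gives $\lambda\ge1/2$, and so $g\le2\eps$.

Consider the move that first brings the margin to at most $2\eps$. It starts from $g\le4\eps$, so $w\le200\eps$. With this bound on $w$, accuracy implies that every move satisfies
\begin{equation}\label{eq:components}
d_0=\partial_0f+\cO((1+\hl)\eps),\qquad d_1=u(1-u)(1-\hl)+\cO((1+\hl)\eps).
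\end{equation}
The move under consideration has $d_1>0$. Hence $\hl\le2$ and $\eta=\hl\hat g\le408\eps$. We may thus assume that the deterministic parameters satisfy
\[
w\le200\eps,\qquad\eta\le408\eps,
\]
since otherwise the target is never reached on $\cE'$. In particular, $n\ge1/(3w^2)\ge(K\eps)^{-2}$ with $K:=2000$.

\textbf{Step 2: the iterates stay near the boundary.} If $1100\eps\le g\le1/4$, then $\hl<1/2$, and \eqref{eq:components} gives $d_1\ge(1+\hl)/20$. A move from such a point decreases $g$. A move from $g<1100\eps$ ends at $g\le1650\eps$. By induction, $u\in[1/2,3/4)$ throughout. Moreover, $g\le1650\eps$ from the first index $i_0$ at which $g<1100\eps$.

Before $i_0$, the coordinate $\theta_1$ increases from $0$ and remains below $\ln3$. Summing over these moves,
\begin{equation}\label{eq:initial}
\sum_{i<i_0}\gamma(i)(1+\hl(i))\le20\ln3 .
\end{equation}

\textbf{Step 3: the speed along the boundary.} Combine \eqref{eq:short} and \eqref{eq:components}, using $\gamma\le1$ and $1+\hl\le2+|1-\hl|$. This yields
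\begin{equation}\label{eq:tangent}
\gamma|1-\hl|=\cO(g+\eps).
\end{equation}
Thus $\gamma(1+\hl)=\cO(1)$, and each move changes $\theta_0$ by at most $1/4+\cO(\eps)\le1$.

Let $Z_i$ be the variable of Lemma \ref{lem:binomial} at iteration $i$, with $\lambda=1$. Set $Z_i=0$ if $g(\theta(i))\notin[0,1/4]$ or the run has ended. A move with $i\ge i_0$ has $0<\hat g\le K\eps$. For such a move, \eqref{eq:tangent} gives $\gamma=\cO(Z_i)$ and $\gamma(1+\hl)=\cO(Z_i+\eps)$.

Let $T:=\lfloor N/n\rfloor$. Let $X$ be the sum of $|\theta_0(i+1)-\theta_0(i)|$ over those $i<T$ with $\partial_0f(\theta(i))\le8\eps$. By \eqref{eq:components}, each term is $\cO(\eps\gamma(1+\hl))$. Together with \eqref{eq:initial}, we obtain
\begin{equation}\label{eq:X}
X=\cO(\eps+Y),\qquad Y:=\eps\sum_{i<T}(Z_i+\eps).
\end{equation}
Applying Lemma \ref{lem:binomial} conditionally on the past, and using $n^{-1/2}=\cO(\eps)$,
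\begin{equation}\label{eq:Y}
\E Y=\cO\bigl(T\eps^3\sqrt n\ln\tfrac1\eps\bigr)=\cO\bigl(N\eps^3\min\{\eps,n^{-1/2}\}\ln\tfrac1\eps\bigr).
\end{equation}

\textbf{Step 4: the distance to the target.} In Point 1, an $\eps$-optimal policy has $\theta_0\ge y:=\ln(\rho/\eps-1)>2$. For $\theta_0\ge y-2$, we have $\partial_0f\le\rho(1-v)\le e^2\eps\le8\eps$. The last entry into this half-line before the target is reached lands at $\theta_0\le y-1$. Success therefore requires $X\ge1$.

In Point 2, $\partial_0f=6\eps v(1-v)\le8\eps$ everywhere, and $\partial_0f>\eps$ whenever $|\phi\theta_0|\le1$. Since $\partial_0g=0$, success requires $X\ge1/(8\eps)$.

By \eqref{eq:X}, success on $\cE'$ implies $Y=\Omega(1)$ in Point 1 and $Y=\Omega(1/\eps)$ in Point 2. Markov's inequality and \eqref{eq:Y} finish the proof.
\end{proof}

\subsection{Adapting the barrier weight}
In Example \ref{ex:one}, the slope in $\theta_0$ does not depend on the margin. One could optimize $\theta_0$ with a large $\eta$ and decrease $\eta$ afterwards. The next example blocks this route: on certain intervals, the slope has the right sign only near the boundary.

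\begin{example}\label{ex:two}
Modify Example \ref{ex:one} with $\rho=1/2$ and $\phi=1$ as follows. The first action has a second bit $a_0'$, which the policy draws independently with mean $(2+\sin\theta_0)/4$. The next state records $a_0'$, but the policy at time $1$ ignores it. The reward at time $1$ becomes $\frac38+\frac12\bigl(a_1+a_0'(a_1-\frac34)\bigr)\in[0,1]$. We take $f^*:=5/4$, the supremum of $f$ over feasible parameters. Then $g=\frac34-u$ and
\[
f^*-f=\tfrac12(1-v)+\lambda(\theta_0)\,g,\qquad\lambda(\theta_0):=(6+\sin\theta_0)/8 .
\]
\end{example}
Assumption \ref{as:reg} again holds with absolute constants, and $M_g\ge1$ gives $\gamma\le1$. Assumption \ref{as:gd} holds with $b=0$ and $R=29/64$, which exceeds the initial gap $7/16$. Indeed, $f^*-f\le R$ forces $u\ge1/40$ and $v\ge3/32$. The identities
\[
\partial_1B=u(1-u)\bigl(\lambda(\theta_0)-\eta/g\bigr),\qquad\partial_0B=\partial_0f=\tfrac12v(1-v)-\tfrac18g\cos\theta_0
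\]
then show that first $g$, and hence $1-v$, is $\cO(\|\nabla B\|+\eta)$.

\begin{theorem}\label{thm:schedule}
Run on Example \ref{ex:two} a short-step barrier method that uses exact gradients and may choose $\eta(i)$ and $n(i)$ from the past, before drawing batch $i$. There are absolute constants $\eps_0,C>0$ such that, for $\eps\le\eps_0$, the probability that the first $N$ trajectories produce an $\eps$-optimal iterate is at most $4I\beta+CN\eps^4\ln\frac1\eps$.
\end{theorem}
\begin{proof}
We still have $\PP(\cE')\ge1-4I\beta$, and we argue on $\cE'$. Success requires $\theta_0\ge y:=\ln(\frac1{2\eps}-1)$. For small $\eps$, choose an integer $k\ge1$ with $J:=[2\pi k-1,2\pi k+1]\subset[y-9,y]$. Each move changes $\theta_0$ by at most $|\partial_0f|\le1$. Hence the increasing moves that start in $J$ must have total length at least $1$.

On $J$, we have $d_0=\partial_0f\le e^9\eps-g/16$. An increasing move from $J$ thus has $g=\cO(\eps)$ and $w<50g=\cO(\eps)$. It follows that $n(i)\ge(K\eps)^{-2}$ and $0<\hat g\le K\eps$ for an absolute constant $K$.

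Let $Z_i$ be the variable of Lemma \ref{lem:binomial} with $\lambda=\lambda(\theta_0(i))$, set to zero when the hypotheses of the lemma fail. Since $d_1=u(1-u)(\lambda-\hl)$, inequality \eqref{eq:short} gives $\gamma=\cO(Z_i)$. The move therefore increases $\theta_0$ by $\cO(\eps Z_i)$. Given the past,
\[
\E[\eps Z_i]=\cO\bigl(\eps^3\sqrt{n(i)}\ln\tfrac1\eps\bigr)\,\mathbf 1\{n(i)\ge(K\eps)^{-2}\}=\cO\bigl(\eps^4n(i)\ln\tfrac1\eps\bigr).
\]
Whether batch $i$ fits into the budget $N$ is known before it is drawn. Summing over these batches and applying Markov's inequality proves the claim.
\end{proof}

\section{Convergence analysis with small batches}\label{sec:upper}
We now show that Algorithm \ref{alg} attains the lower bounds up to logarithmic factors. Only its batch size differs from \cite{NK}.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:reg} hold. There are constants $\xi,c,C>0$, depending only on $H,M_g,M_h,p,\ell$, with the following property. Run Algorithm \ref{alg} with
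\[
\eta\le\min\{p,\nu\},\qquad n\ge\frac{\ln(2/\beta)}{2\xi^2\eta^2}.
\]
Then, with probability at least $1-3I\beta$:
\begin{enumerate}
\item Every iterate satisfies $g(\theta(i))\ge c\eta$.
\item Put $\eps_\eta:=C(b+\kappa\eta+\eta\ln\frac1\eta)$. If Assumption \ref{as:gd} holds with $R\ge f^*-f(\theta(0))+\eps_\eta$, and $I\ge C\kappa\eta^{-2}$, then the output is $\eps_\eta$-optimal.
\item If $I\ge C\eta^{-3}$, then some iterate is $\eta(2+\ln\frac1\eta)$-stationary.
\end{enumerate}
The same holds with exact gradients, and with $f^*$ replaced by any upper bound on the reward of feasible parameters.
\end{theorem}
Take $\eta$ of order $\eps/\ln\frac1\eps$ and $\beta$ a small multiple of $1/I$. Under the assumptions of \cite[Theorem 4.6]{NK}, Points 1 and 2 give safe exploration and error $\eps+\cO(\sqrt{\eps_{bias}})$ from $\tO(\eps^{-4})$ trajectories. Point 3 gives an $\eps$-stationary iterate from $\tO(\eps^{-5})$. The theorem applies with $b=0$ to Example \ref{ex:one} for $\rho=3/4$, $\phi=1$, and to Example \ref{ex:two}. The exponent four is thus exact on fixed systems.

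The proof, given in Appendix \ref{app:upper}, does not bound $d-\nabla B(\theta)$, which can be of constant order. It observes instead that, near the boundary, $\hat g$ is the exact margin of a point within $\cO(\eta)$ of $\theta$ in the direction $\nabla g(\theta)$. We therefore track the envelope
\begin{equation}\label{eq:envelope}
\Phi(\theta):=\max_{|x|\le\tau}B\bigl(\theta+x\nabla g(\theta)\bigr),\qquad\tau:=2\xi\eta/\ell^2 .
\end{equation}
Let $z$ be a maximizing point. Optimality of $z$ implies that the multiplier error never points against $\nabla B(z)$. If this error dominates $d$, then \eqref{eq:gamma} selects a step so short that a change of $x$ absorbs it. In both cases, $\Phi$ increases by $\gamma\|\nabla B(z)\|^2/8$ as long as $\|\nabla B(z)\|\ge\eta$.

Two earlier ideas are related. Wright \cite{Wright} explains why rounding errors along the constraint gradients are largely harmless in Newton-type interior methods. Davis and Drusvyatskiy \cite{DD} use the Moreau envelope as a potential for stochastic methods.

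\paragraph{Discussion:}
The upper and lower bounds match on the class defined by Assumptions \ref{as:reg} and \ref{as:gd}. Example \ref{ex:one} has zero transfer error, since each advantage is a multiple of the score. As is usual for softmax policies, its Fisher information is bounded below only on compact sets, and not on the whole feasible set. Degeneracy is not needed for the slowdown, however. For $\rho=10\eps$, every move counts towards $X$. The proof then shows that, with the parameters of Step 1, the method needs $\tilde\Omega(\eps^{-4})$ trajectories just to leave $[-1,1]\times[0,\ln3]$. On this box, both Fisher informations are at least $3/16$.

The comparison in \cite{NKsafe} charges a factor $\eps^{-2}$, relative to the rate of \cite{Bai}, for feasibility during learning. For one reach-avoid constraint, Theorem \ref{thm:upper} removes this factor. Theorem \ref{thm:lower} shows that, within Definition \ref{def:short}, better gradient estimates and better stepsizes cannot close the remaining gap to $\eps^{-2}$. It places no restriction on methods that precondition the update, pool constraint samples across iterations, or obtain the multiplier in another way.

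\section{Conclusions and future directions}\label{sec:conclusion}
We showed that, under smoothness, a constraint qualification and gradient dominance, the exponent of the log barrier policy gradient method can be lowered from six to four. No short-step barrier method with constant parameters and a confidence level valid for the whole run does better. For $\eps$-stationary policies, the corresponding exponent is five.

Two questions remain open. Theorem \ref{thm:schedule} assumes exact gradients, and we do not know whether an adaptive barrier weight can exploit gradient noise in general. Also, the envelope \eqref{eq:envelope} relies on a single normal direction, so the tight exponent for several constraints is not settled here.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:basic}}\label{app:basic}
We start with a perturbed form of the local smoothness estimate of \cite{Usmanova}, which corresponds to $\zeta=0$.

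\begin{lemma}\label{lem:step}
Let $\ua>0$, $\ob\ge0$, $q:=\sqrt{M_c\ua}$ and $\zeta\in[0,1/100]$, and define $\hat M$ by \eqref{eq:gamma}. Suppose that the Hessian bounds of Proposition \ref{prop:basic} hold, and that $z$ and $h$ satisfy
\begin{equation}\label{eq:hyp}
g(z)\ge(1-\zeta)\ua,\qquad\|h\|\le\frac{(1+\zeta)\ua}{q+2\ob},\qquad|\langle\nabla g(z),h\rangle|\le\bigl(\ob+\zeta(q+\ob)\bigr)\|h\| .
\end{equation}
Then $|g-g(z)|\le(\frac12+3\zeta)\ua$ on $[z,z+h]$, and
\[
B(z+h)\ge B(z)+\langle\nabla B(z),h\rangle-\tfrac58\hat M\|h\|^2 .
\]
\end{lemma}
\begin{proof}
As long as the segment is feasible, Taylor's theorem bounds $|g-g(z)|$ by
\[
(1+\zeta)^2\Bigl[\frac{\ob}{q+2\ob}+\frac{q^2}{2(q+2\ob)^2}\Bigr]\ua+\zeta(1+\zeta)\ua\le(\tfrac12+3\zeta)\ua,
\]
because the bracket is at most $1/2$. Hence $g\ge(1-8\zeta)\ua/2>0$ there, and by continuity the whole segment is feasible.

On the segment, the derivative of $g$ in the direction $h/\|h\|$ is at most $\ob+\zeta(q+\ob)+M_c\|h\|\le(1+2\zeta)(q+\ob)$ in absolute value. The second derivative of $-B$ in this direction is therefore at most
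\[
M_r+\frac{2\eta M_c}{(1-8\zeta)\ua}+\frac{8\eta(1+2\zeta)^2(M_c\ua+\ob^2)}{(1-8\zeta)^2\ua^2}\le\Bigl(\frac{1+2\zeta}{1-8\zeta}\Bigr)^2\hat M\le\tfrac54\hat M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
The scores of different timesteps occupy different blocks. Their sum $S$ thus satisfies $\|S\|\le L_c$ and $\|\nabla S\|\le M_h$. For the same reason, the single-trajectory estimates of $\nabla g$ and $\nabla f$ have norm at most $L_c$ and $L$. They are unbiased by the policy gradient theorem.

For a bounded function $V$ of the trajectory and a constant $V_0$, we have
\[
\nabla^2\E^\theta V=\E^\theta[(V-V_0)(SS^\top+\nabla S)],
\]
which has norm at most $M_c\sup|V-V_0|$. The total reward is within $(H+1)/2\le H$ of $(H+1)/2$. This proves Point 1.

Hoeffding's inequality gives $\PP(|\hat g-g|>w)\le\beta$. Next, consider the mean of $n$ i.i.d.\ vectors of norm at most $\Lambda$. The norm of its error has expectation at most $\Lambda/\sqrt n$, and replacing one vector changes it by at most $2\Lambda/n$. By the bounded differences inequality \cite{McDiarmid}, with probability at least $1-\beta$ this norm is at most
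\[
\frac{\Lambda}{\sqrt n}\Bigl(1+\sqrt{2\ln(1/\beta)}\Bigr)\le\Lambda\sqrt{\frac{8\ln(e^{1/4}/\beta)}n}\le4\Lambda w .
\]
Taking $\Lambda=L_c$ and $\Lambda=L$ proves Point 2.

Finally, accurate estimates satisfy
\begin{equation}\label{eq:valid}
\ua\le g(\theta),\qquad|\langle\nabla g(\theta),d\rangle|\le\ob\|d\| .
\end{equation}
Point 3 is then Lemma \ref{lem:step} with $\zeta=0$, $z=\theta$ and $h=\gamma d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We work on $\cE$. The hypotheses give $w\le\xi\eta$ and $\eta\le1$. Set $c:=\min\{1/2,\ell/(12L)\}$. Constants implied by $\cO(\cdot)$ depend only on $H,M_g,M_h,p,\ell$, and in particular not on $\xi$ or $\eta$. We take $\xi\le c/4$ sufficiently small in terms of these constants.

The first lemma follows the argument of \cite[Lemma 6]{Usmanova}.

\begin{lemma}\label{lem:margin}
Every iterate has $g\ge c\eta$. In every iteration, $\ua\ge c\eta/2$, and $\hl$, $\ob$ and $\|d\|$ are $\cO(1)$. Every move has $\gamma\ge c_1\eta$, where $c_1>0$ depends only on $H,M_g,M_h,p,\ell$.
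\end{lemma}
\begin{proof}
We use induction, starting from $g(\theta(0))\ge\eta$. If $g(\theta)\ge c\eta$, then $\hat g\ge\ua\ge g(\theta)-2w\ge c\eta/2$. The bounds on $\hl$, $\ob$, $\|d\|$ and $\gamma$ follow from their definitions.

If $g(\theta)\ge2c\eta$, Proposition \ref{prop:basic} gives $g(\theta')\ge c\eta$. Otherwise $g(\theta)\le p$, so $W:=\nabla g(\theta)$ has norm at least $\ell$. Also $\hl\ge1/(3c)\ge4L/\ell$. Hence
\[
\|d-\hl W\|\le L+4L\xi\hl\le\hl\|W\|/2 .
\]
Since $\gamma\le\ua/(10M_c\eta)\le1/(10M_c\hl)$, we get
\[
g(\theta')-g(\theta)\ge\gamma\langle W,d\rangle-\tfrac12M_c\gamma^2\|d\|^2\ge\gamma\hl\|W\|^2\bigl(\tfrac12-\tfrac9{80}\bigr)\ge0 .\qedhere
\]
\end{proof}

Fix an iterate $\theta$, and put $W:=\nabla g(\theta)$ and $\psi(x):=g(\theta+xW)$. For small $\xi$ we have $L^2\tau\le c\eta/2$, so the segment in \eqref{eq:envelope} has margin at least $c\eta/2$. On this segment,
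\begin{equation}\label{eq:psi}
\psi(x)=(1+\cO(\xi))g(\theta),\qquad\psi'(x)=(1+\cO(\xi))\|W\|^2,\qquad\|\nabla B\|=\cO(1).
\end{equation}
From now on, let $x$ attain the maximum in \eqref{eq:envelope}, and set $z:=\theta+xW$ and $G:=\nabla B(z)$. Then
\begin{equation}\label{eq:close}
\|z-\theta\|=\cO(\xi\eta),\qquad0\le\Phi(\theta)-B(\theta)=\cO(\xi\eta).
\end{equation}

\begin{lemma}\label{lem:envelope}
Consider an iteration of Algorithm \ref{alg} at $\theta$.
\begin{enumerate}
\item If $\|G\|\ge\eta$, the algorithm does not stop, and $\Phi(\theta')\ge\Phi(\theta)+\gamma\|G\|^2/8$.
\item Every move satisfies $\Phi(\theta')\ge\Phi(\theta)-\cO(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for a suitable scalar $\sigma$,
\begin{equation}\label{eq:decomp}
d=G+\sigma W+e,\qquad\|e\|=\cO(\xi\eta),\qquad\sigma\langle G,W\rangle\ge0 .
\end{equation}
Put $\lambda:=\eta/g(z)=\cO(1)$. By accuracy and \eqref{eq:close}, the vector
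\[
d-G-(\hl-\lambda)W=(\hat\nabla f-\nabla f(z))+\hl(\hat\nabla g-W)+\lambda(W-\nabla g(z))
\]
has norm $\cO(\xi\eta)$. If $g(\theta)>p$, then $\hl-\lambda=\cO(\xi\eta^2)$, and \eqref{eq:decomp} holds with $\sigma:=0$.

If $g(\theta)\le p$, take $\sigma:=\hl-\lambda$. In this case $\psi'\ge\ell^2/2$, so the range of $\psi$ on $[-\tau,\tau]$ contains $[g(\theta)-w,g(\theta)+w]$. Hence $\hat g=\psi(\hat x)$ for some $|\hat x|\le\tau$. The mean value theorem, applied to $\eta/\psi$, gives
\begin{equation}\label{eq:sigma}
\sigma=\omega(x-\hat x),\qquad\omega=(1+\cO(\xi))\,\eta\|W\|^2/g(\theta)^2>0 .
\end{equation}
First-order optimality of $x$ gives $\langle G,W\rangle(\hat x-x)\le0$. This proves \eqref{eq:decomp}.

Now let $\|G\|\ge\eta$. Then $\|e\|=\cO(\xi)\|G\|$ and $\|G+\sigma W\|\ge\|G\|$. Therefore $\|d\|>\eta/2$, and the algorithm moves. Put $W':=\nabla g(\theta')$. For any $|x'|\le\tau$, we have $\Phi(\theta')\ge B(\theta'+x'W')=B(z+h)$, where
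\begin{equation}\label{eq:h}
h=\gamma d+(x'-x)W+e',\qquad e':=x'(W'-W),\qquad\|e'\|=\cO(\xi\eta)\gamma\|d\| .
\end{equation}
We will choose $x'$ so that $z$ and $h$ satisfy \eqref{eq:hyp} with $\zeta=1/100$. The first condition holds by \eqref{eq:valid} and \eqref{eq:psi}. The second follows from \eqref{eq:gamma} once $\|h\|\le(1+\cO(\xi))\gamma\|d\|$.

\textbf{Case 1:} $\|d\|^2\le\frac43\|G\|^2$. Take $x':=x$, so that $h=\gamma d+e'$ and $\|h\|=(1+\cO(\xi\eta))\gamma\|d\|$. By \eqref{eq:valid} and \eqref{eq:close},
\[
|\langle\nabla g(z),h\rangle|\le(\ob+\cO(\xi\eta))\|h\| .
\]
Since $\eta\le\sqrt\eta=\cO(\sqrt{M_c\ua})$, the third condition holds too. By \eqref{eq:decomp}, $\langle G,h\rangle\ge(1-\cO(\xi))\gamma\|G\|^2$. Lemma \ref{lem:step} and $\gamma\hat M\le1$ now yield
\[
\Phi(\theta')-\Phi(\theta)\ge\bigl(1-\tfrac58\cdot\tfrac43-\cO(\xi)\bigr)\gamma\|G\|^2\ge\gamma\|G\|^2/8 .
\]

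\textbf{Case 2:} $\|d\|^2>\frac43\|G\|^2$. Then $\sigma\ne0$, so $\|W\|\ge\ell$ and \eqref{eq:sigma} applies. For a nonzero vector $y$ with component $y_\perp$ orthogonal to $W$, define
\[
\chi(y):=|\langle W,y\rangle|/\|y\|=\|W\|\sqrt{1-\|y_\perp\|^2/\|y\|^2}.
\]
The vectors $G$ and $d^\circ:=G+\sigma W$ have the same orthogonal component, and $\|d^\circ\|^2\ge(\frac43-\cO(\xi))\|G\|^2$. Hence $\chi(G)\le\chi(d^\circ)$ and $\chi(d^\circ)\ge(\frac12-\cO(\xi))\|W\|$. Moreover, $\ob\ge\chi(d)\ge\chi(d^\circ)-\cO(\xi)\|W\|$ by \eqref{eq:valid}. We conclude that
\begin{equation}\label{eq:angle}
\ob^2\ge\|W\|^2/5,\qquad\chi(G)\le(1+\cO(\xi))\ob .
\end{equation}
The stepsize thus satisfies
\[
\gamma\le\frac{\ua^2}{8\eta\ob^2}\le\frac{5g(\theta)^2}{8\eta\|W\|^2}\le\frac1\omega .
\]
So $x':=x-\gamma\sigma$ lies between $x$ and $\hat x$, and it is admissible. With this choice, \eqref{eq:h} reads $h=\gamma(G+e)+e'$. Because $\|d\|=\cO(1)$ and $\|G\|\ge\eta$, we have $\|h-\gamma G\|=\cO(\xi)\gamma\|G\|$. This gives the second condition of \eqref{eq:hyp}. The third follows from \eqref{eq:angle} and $\ob\ge\ell/\sqrt5$, since
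\[
|\langle\nabla g(z),h\rangle|/\|h\|\le\chi(G)+\cO(\xi)\le(1+\cO(\xi))\ob .
\]
Lemma \ref{lem:step} yields $\Phi(\theta')-\Phi(\theta)\ge(1-\frac58-\cO(\xi))\gamma\|G\|^2$, which completes Point 1.

For Point 2, apply Lemma \ref{lem:step} at $\theta$ with $h=\gamma d$. We have $\nabla B(\theta)=d+(\eta/g(\theta)-\hl)W+\cO(\xi\eta)$. Both multipliers lie in $[0,\eta/\ua]$, and $\gamma|\langle W,d\rangle|\le\ua/2$. Thus
\[
B(\theta')-B(\theta)\ge\tfrac38\gamma\|d\|^2-\eta/2-\cO(\xi\eta),
\]
and \eqref{eq:close} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Point 1 is Lemma \ref{lem:margin}. Let $z_i$ and $G_i$ belong to $\theta(i)$. Since $g\le1$ and $g(\theta(0))\ge\eta$, \eqref{eq:close} gives
\begin{equation}\label{eq:compare}
\Phi(\theta(i))\le f(z_i)\le f(\theta(i))+\eta,\qquad\Phi(\theta(0))\ge f(\theta(0))-\eta\ln\tfrac1\eta .
\end{equation}

For Point 2, define
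\[
\Delta_i:=f^*-\Phi(\theta(i)),\qquad A:=\kappa\eta+b(1+2/c)+\eta\ln\frac2{c\eta}.
\]
Suppose $\Delta_i\le R$. Then Assumption \ref{as:gd} applies at $z_i$, and $g(z_i)\ge c\eta/2$ gives $\Delta_i-A\le\kappa\|G_i\|$. If $\Delta_i\ge A+\kappa\eta$, Lemmas \ref{lem:margin} and \ref{lem:envelope} show that the algorithm moves and that
\begin{equation}\label{eq:recursion}
\Delta_{i+1}\le\Delta_i-\frac{c_1\eta}{8\kappa^2}(\Delta_i-A)^2 .
\end{equation}
Otherwise, any move gives $\Delta_{i+1}\le A+\kappa\eta+\cO(\eta)$. In either case,
\begin{equation}\label{eq:trap}
\Delta_{i+1}\le\max\{\Delta_i,\ A+\kappa\eta+\cO(\eta)\}.
\end{equation}
For $C$ large enough, \eqref{eq:compare}, \eqref{eq:trap} and induction show that $\Delta_i\le R$ throughout.

While $\Delta_i$ and $\Delta_{i+1}$ are at least $A+\kappa\eta$, \eqref{eq:recursion} increases $1/(\Delta_i-A)$ by at least $c_1\eta/(8\kappa^2)$. This quantity stays in $(0,1/(\kappa\eta)]$, and the stopping test does not fire in the meantime. Hence, if $I\ge8\kappa/(c_1\eta^2)$, some iterate up to and including the output has $\Delta_i<A+\kappa\eta$. By \eqref{eq:trap} and \eqref{eq:compare}, the gap of the output is at most $A+\kappa\eta+\cO(\eta)\le\eps_\eta$.

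For Point 3, $\Phi$ increases by at least $c_1\eta^3/8$ in each iteration with $\|G_i\|\ge\eta$. It starts above $-1$ and never exceeds $H+1$. So if $I>8(H+2)/(c_1\eta^3)$, there is a first iterate with $\|G_i\|<\eta$. At this iterate, take $\lambda:=\eta/g(z_i)$. By \eqref{eq:psi} and \eqref{eq:close},
\[
\|\nabla f(\theta(i))+\lambda\nabla g(\theta(i))\|\le2\eta,\qquad\lambda g(\theta(i))\le2\eta .
\]
Finally, $\Phi(\theta(i))\ge\Phi(\theta(0))$ and \eqref{eq:compare} give $f(\theta(i))\ge f(\theta(0))-\eta(1+\ln\frac1\eta)$.

We used the gradient estimates only through their accuracy and the norm bound $L$, and we used $f^*$ only through Assumption \ref{as:gd} and $f^*\ge f(\theta(0))$. This proves the last sentence of the theorem.
\end{proof}

\end{document}
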